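# A VOLUME PROOF OF THE ERROR BOUND FOR COMPRESSIVE SIGNAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal known to be one of $m$ candidates can be identified from a few noisy random projections. Haupt, Castro, Nowak, Fudge, and Yeh proved an explicit bound on the probability that least squares selects the wrong candidate. Their proof, like the shorter one familiar from fading channels, evaluates exponential moments. This paper obtains the same bound from one linear map. The outcomes that favor a given wrong candidate form a cone, and a triangular map expands volume without lengthening any vector of that cone. The probability of the cone is therefore at most the reciprocal of the determinant. No tail estimate is used and no integral is evaluated.

## 1. INTRODUCTION AND MOTIVATION

In Compressive Sampling (CS), a signal is recorded through its inner products with random vectors. These vectors are drawn without reference to the signal, so the data can be collected before anyone has decided what to ask of them. One may later be given a list of candidates and asked which one was present. Haupt, Castro, Nowak, Fudge, and Yeh [1] showed that the best-fitting candidate is correct, except with a probability that falls exponentially in the number of observations. Their bound is a simple algebraic expression, and this paper shows that it can be read off as a ratio of volumes.

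The proof in [1] follows the posterior odds from one observation to the next, by a method of Burnashev and Zigangirov [2]. A shorter route is standard for fading channels [3, 4]: treat the wrong candidates separately, bound a conditional Gaussian tail, and average over the channel. Reboredo, Renna, Calderbank, and Rodrigues [5] develop the analogy with such channels for compressive classification of Gaussian mixtures, using the closely related Bhattacharyya bound. The fading-channel argument is the simplest earlier proof known to us, and we take it as our benchmark. We keep its union bound and replace the rest.

The geometric tools also have a history. Bounding the measure of a cone by enclosing its part of the unit ball in a body of known volume is a familiar way to estimate spherical caps [6, Lemma 2.2]. The inequality between a solid angle and a determinant that we prove along the way also follows from the known identity $\mathbb{E}\|\boldsymbol{L}\boldsymbol{z}\|^{-N}=|\det\boldsymbol{L}|^{-1}$, for invertible $\boldsymbol{L}$ and $\boldsymbol{z}$ uniform on the unit sphere of $\mathbb{R}^N$ (see, for example, [7]). Ivanov [8, Lemma 2.1] makes a similar comparison for the image of an orthant under a contraction. Our contribution is to apply this kind of reasoning to the classification error through an explicit map, which we have not seen done before. The proof does not rely on any of the cited results.

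Matrices and vectors are written in bold, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. A pair $(\boldsymbol{u},\boldsymbol{v})$ of vectors in $\mathbb{R}^k$ is regarded as one vector in $\mathbb{R}^{2k}$. We write $B$ for the closed unit ball of $\mathbb{R}^{2k}$ and $\operatorname{vol}$ for volume. A *cone* is a closed set preserved by multiplication by positive scalars.

Section 2 recalls the model and the benchmark proof. Section 3 states the theorem and compares the arguments, and Section 4 illustrates the map in the plane. Section 5 concludes, and Section 6 contains the complete proof.

## 2. COMPRESSIVE CLASSIFICATION BACKGROUND

Let $\mathcal{F}$ be a set of $m\ge2$ distinct vectors in $\mathbb{R}^n$, one of which is the true signal $\boldsymbol{f}_T$. The observer knows an amplitude $\alpha\in\mathbb{R}$ and a $k\times n$ matrix $\boldsymbol{A}$, and receives

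$$\boldsymbol{y}=\alpha\boldsymbol{A}\boldsymbol{f}_T+\boldsymbol{w}. \tag{1}$$

The entries of $\boldsymbol{A}$ are $\mathcal{N}(0,1/n)$, those of $\boldsymbol{w}$ are $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$, and all are independent.

For comparison only, we recall the benchmark argument for $\alpha\neq0$. Fix a wrong candidate $\boldsymbol{f}$ and condition on $\boldsymbol{A}$. Projecting the noise onto $\boldsymbol{A}(\boldsymbol{f}-\boldsymbol{f}_T)$ shows that $\boldsymbol{f}$ fits better than $\boldsymbol{f}_T$ with probability $Q\big(\|\alpha\boldsymbol{A}(\boldsymbol{f}-\boldsymbol{f}_T)\|/(2\sigma)\big)$, where $Q$ is the standard normal tail function. Averaging over $\boldsymbol{A}$ then calls on two analytic facts, a tail bound and the chi-square moment generating function:

$$Q(t)\le\tfrac12e^{-t^2/2},\qquad \mathbb{E}\,e^{-t\chi_k^2/2}=(1+t)^{-k/2}\qquad(t\ge0). \tag{2}$$

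A union bound over $\boldsymbol{f}$ finishes that proof.

## 3. MAIN RESULT

The bound (3) below is Theorem 1 of [1]. That paper takes the candidates to have unit norm, an assumption we will not need.

**Theorem 1** *In the model (1), let*

$$\widehat{\boldsymbol{f}}_k\in\arg\min_{\boldsymbol{f}\in\mathcal{F}}\|\boldsymbol{y}-\alpha\boldsymbol{A}\boldsymbol{f}\|^2,$$

*with ties broken in any way, and let $d_{min}$ be the least value of $\|\boldsymbol{f}-\boldsymbol{f}'\|^2$ over distinct $\boldsymbol{f},\boldsymbol{f}'\in\mathcal{F}$. Then*

$$\Pr\left(\widehat{\boldsymbol{f}}_k\ne\boldsymbol{f}_T\right)\le(m-1)\left(1+\frac{\alpha^2d_{min}}{4n\sigma^2}\right)^{-k/2}. \tag{3}$$

The proof in Section 6 treats the projections and the noise together, as one random point of $\mathbb{R}^{2k}$. It rests on two basic facts: a standard Gaussian vector has a uniformly distributed direction, and a linear map multiplies volumes by the absolute value of its determinant. The only calculation is the expansion of squared norms.

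The benchmark is already short, so the gain lies in what the proof no longer needs. The conditioning, the formula involving $Q$, and both facts in (2) disappear. They are not rederived in another form, since the proof never uses the formula for the Gaussian density. Compared with [1], the posterior recursion, Markov's inequality, and the optimization of an auxiliary variance also disappear.

There is a reason the methods give the same expression. Our map corresponds to completing the square in the Bhattacharyya integral. Once the square is completed, an inclusion of sets gives the bound, and the integral is unnecessary.

## 4. AN EXAMPLE

A single observation shows where the map comes from. Take $k=1$, $\alpha>0$, and one wrong candidate $\boldsymbol{f}$, and put $s=\alpha\|\boldsymbol{f}-\boldsymbol{f}_T\|/(2\sigma\sqrt n)$. Let $u$ be the projection of $\boldsymbol{f}-\boldsymbol{f}_T$ and $v$ the noise, each scaled to unit variance. The wrong candidate fits at least as well as the true one exactly when $u(v-su)\ge0$. This region is a double wedge between the $v$-axis and the line $v=su$. Each half has angle $\theta$, where $\cot\theta=s$.

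Now open the wedge to a right angle by the linear map that preserves lengths along its two edges:

$$(0,1)\mapsto(0,1),\qquad(1,s)\mapsto\big(\sqrt{1+s^2},\,0\big).$$

A vector in the wedge is a sum of two vectors along the edges, and spreading them apart cannot lengthen their sum. Areas, meanwhile, grow by the factor $\sqrt{1+s^2}$. So the wedge occupies at most a fraction $(1+s^2)^{-1/2}$ of the unit disc. For general $k$, we apply this same map to each of the $k$ observations.

For the cosine class of [1], $m=100$, $d_{min}=2$, and $\alpha^2/(n\sigma^2)=2$. A closest pair thus has $s=1$ and $\theta=\pi/4$. Each observation contributes $\sqrt2$ to the determinant, and (3) reads $99\cdot2^{-k/2}$.

## 5. CONCLUSIONS

The classification bound of [1] follows, with its exact constants, from a union bound and one comparison of volumes. The decay is exponential because every observation contributes the same factor to a determinant.

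## 6. PROOF OF THEOREM 1

Fix $\boldsymbol{f}\in\mathcal{F}$ with $\boldsymbol{f}\ne\boldsymbol{f}_T$, and set

$$s=\frac{\alpha\|\boldsymbol{f}-\boldsymbol{f}_T\|}{2\sigma\sqrt n},\qquad \boldsymbol{g}=\frac{\sqrt n\,\boldsymbol{A}(\boldsymbol{f}-\boldsymbol{f}_T)}{\|\boldsymbol{f}-\boldsymbol{f}_T\|},\qquad \boldsymbol{h}=\frac{\boldsymbol{w}}{\sigma}.$$

The $2k$ entries of $(\boldsymbol{g},\boldsymbol{h})$ are independent $\mathcal{N}(0,1)$ variables. The residuals are $\boldsymbol{y}-\alpha\boldsymbol{A}\boldsymbol{f}_T=\sigma\boldsymbol{h}$ and $\boldsymbol{y}-\alpha\boldsymbol{A}\boldsymbol{f}=\sigma(\boldsymbol{h}-2s\boldsymbol{g})$, so $\boldsymbol{f}$ can be selected only if $(\boldsymbol{g},\boldsymbol{h})$ lies in the cone

$$C=\left\{(\boldsymbol{u},\boldsymbol{v}):\|\boldsymbol{v}-2s\boldsymbol{u}\|\le\|\boldsymbol{v}\|\right\}.$$

Membership in $C$ depends only on direction. The direction of $(\boldsymbol{g},\boldsymbol{h})$ is uniformly distributed, as is that of a uniform point of $B$. Hence this event has probability $\operatorname{vol}(C\cap B)/\operatorname{vol}(B)$.

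The linear map

$$\boldsymbol{L}(\boldsymbol{u},\boldsymbol{v})=\left(\sqrt{1+s^2}\,\boldsymbol{u},\ \boldsymbol{v}-s\boldsymbol{u}\right)$$

is triangular, with determinant $(1+s^2)^{k/2}$. Expanding the squares gives

$$\|\boldsymbol{L}(\boldsymbol{u},\boldsymbol{v})\|^2-\|(\boldsymbol{u},\boldsymbol{v})\|^2=2s^2\|\boldsymbol{u}\|^2-2s\langle\boldsymbol{u},\boldsymbol{v}\rangle=\tfrac12\left(\|\boldsymbol{v}-2s\boldsymbol{u}\|^2-\|\boldsymbol{v}\|^2\right). \tag{4}$$

The right side is at most zero on $C$, so $\boldsymbol{L}$ maps $C\cap B$ into $B$. Comparing volumes, $(1+s^2)^{k/2}\operatorname{vol}(C\cap B)\le\operatorname{vol}(B)$, and therefore

$$\Pr\left(\widehat{\boldsymbol{f}}_k=\boldsymbol{f}\right)\le(1+s^2)^{-k/2}\le\left(1+\frac{\alpha^2d_{min}}{4n\sigma^2}\right)^{-k/2}.$$

Summing over the $m-1$ wrong candidates gives (3). ∎

*Remark.* When $\alpha\ne0$, the benchmark improves (3) by the factor $1/2$ in (2), and the volume proof does too. By (4), every point of $C$ satisfies $s\langle\boldsymbol{u},\boldsymbol{v}-s\boldsymbol{u}\rangle\ge0$. Thus $\boldsymbol{L}(C\cap B)$ lies in $\{(\boldsymbol{p},\boldsymbol{q})\in B:s\langle\boldsymbol{p},\boldsymbol{q}\rangle\ge0\}$. This set has half the volume of $B$, because the reflection $\boldsymbol{q}\mapsto-\boldsymbol{q}$ exchanges it with its complement in $B$, up to a null set.
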